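# Two-Process LTL Synthesis under ω-Regular Lossy Links Is Triply Exponential in the Consensus Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two processes exchange their complete histories in rounds, and a message adversary may drop one of the two messages of a round. Bollig et al. showed that synthesis from linear temporal logic (LTL) under an ω-regular adversary is decidable exactly when the adversary is nowhere dense. Equivalently, consensus can be reached within some number $D$ of rounds after every prefix.

We determine the cost of the decidable case when the adversary is part of the input. It is triply exponential in $D$. Synthesis is 3EXPTIME-complete for adversaries given by deterministic parity automata, 4EXPTIME-complete for Büchi automata and for LTL formulas, and 5EXPTIME-complete for LTL formulas with hidden propositions. Each lower bound holds for one fixed safety specification with binary inputs and outputs. If the processes have no inputs, the problem is 2EXPTIME-complete in the first three formats.

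We also show that the characterization fails beyond ω-regular adversaries. Synthesis is undecidable under every adversary without a uniform bound $D$, including some nowhere-dense ones. It is also undecidable under a deterministic one-counter adversary with $D=1$.

## 1 Introduction

Reactive synthesis turns a specification into a program that meets it against every behavior of the environment. For a single process, the problem is decidable [BL69], and it is 2EXPTIME-complete for LTL [PR89, Ros92]. For several processes with private inputs, it is undecidable in general [PR79, PR90]. When the processes are ordered by what they know, decidability returns, at the price of one exponential per process [PR90, KV01]. Berwanger, Doyen, and Soullard [BDS23] found the same growth for one process that receives complete histories from several observers. In these results, a high tower of exponentials needs many processes.

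With only two processes, the difficulty lies in the link between them. Bérard, Bollig, Bouyer, Függer, and Sznajder [BBB+22] studied a link that loses messages but acknowledges deliveries. Bollig, Bouyer-Decitre, Függer, Ghosh, Nowak, and Sznajder [BBF+26] removed the acknowledgments, assuming that at least one message arrives in each round. They proved that synthesis under an ω-regular message adversary is decidable if and only if the adversary has a nowhere-dense image in the unit interval. This in turn holds if and only if consensus is solvable in bounded time after every prefix.

Their decision procedure accepts the adversary as input, but their complexity analysis treats it as a constant. For a fixed adversary, they place synthesis in 4EXPTIME, and their lower bound is the 2EXPTIME-hardness of centralized synthesis. This leaves two questions about the reach of their results. How much does the adversary contribute to the cost? And does the link with consensus survive without ω-regularity?

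### 1.1 Our Results

The *consensus time* $D(A)$ of an adversary $A$ is the least $R\ge1$ such that consensus is solvable within $R$ rounds after every prefix of $A$. It is $\infty$ if there is no such $R$. We consider four formats for ω-regular adversaries: deterministic parity automata, nondeterministic Büchi automata, LTL formulas, and LTL formulas with hidden propositions. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

**Theorem 1.1.** *Given a nowhere-dense adversary $A$ in one of the four formats and an LTL specification, of total size $n$, realizability is decidable in time $\exp_3(D(A)\cdot\mathrm{poly}(n))$. The problem is complete for the following classes.*

| Format of the adversary | Bound on $D(A)$ | Complexity |
|---|---|---|
| deterministic parity automaton | $n$ | 3EXPTIME |
| nondeterministic Büchi automaton | $2^n$ | 4EXPTIME |
| LTL formula | $4^n$ | 4EXPTIME |
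| LTL formula with hidden propositions | $\exp_2(\mathrm{poly}(n))$ | 5EXPTIME |

*In each row, hardness holds for one fixed safety specification with binary inputs and outputs.*

By the first row and the time hierarchy theorem, no procedure is doubly exponential in $\mathrm{poly}(D(A),n)$. The undecidability proof of Bollig et al. uses no process inputs. Our lower bounds need them.

**Theorem 1.2.** *If both input alphabets are singletons, the problem of Theorem 1.1 is 2EXPTIME-complete in each of the first three formats.*

Thus, when the adversary and the specification are both written in LTL, one input bit per process and round costs exactly two exponentials. Our last result concerns adversaries that are not ω-regular.

**Theorem 1.3.**

1. *If $D(A)=\infty$, synthesis under $A$ is undecidable, even for safety specifications with binary inputs and outputs. For every $0<\eta<1$, this applies to the nowhere-dense adversary that may lose a message in at most a fraction $\eta$ of the rounds of each prefix.*
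2. *There is a closed adversary $A$ with $D(A)=1$, whose prefixes are recognized by a deterministic one-counter automaton, under which synthesis is undecidable even without inputs.*

Bollig et al. ask whether binary outputs suffice for their undecidability result. Part 1 shows that they do when binary inputs are available.

### 1.2 Our Techniques

**Rounds without consensus as address bits.** Two isolated processes can be forced to keep a common table by asking each for one entry and comparing the answers. This idea underlies lower bounds for multi-player games and multi-prover proofs [PR79, PR90, BFL91]. Our processes are never isolated, since in every round at least one of them sees both questions. However, agreement propagates along chains of indistinguishable executions [BvdB15, BBF+26]. We use a chain that joins an execution in which the first process hears nothing of the other's question to one in which the second hears nothing. An equality test then works as if neither had heard anything. Such chains can last for about $D$ rounds, enough to address $2^{\Omega(D)}$ memory cells.

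**Private memory gives two more exponentials.** We maintain this memory along an execution in which process 1 receives no messages. The tests happen on executions that branch off from it. Process 1 therefore plays against a machine whose memory it cannot see. Following Reif [Rei84], such a machine can verify an alternating computation that uses exponentially more space than it has.

**Cutting along dead histories.** Without inputs, a connected part of the view complex may still have exponentially many edges. A history that the adversary forbids, together with its prefixes, separates the histories on its left from those on its right. Only $O(D)$ of these prefixes matter at any time, which yields a much smaller game.

## 2 Model and Problem

### 2.1 Model

We use the model of [BBF+26]. Process $p\in\{1,2\}$ has a finite input alphabet $X_p$ and a finite output alphabet $Y_p$, and $\bar p$ denotes the other process. Each round has a communication graph from $\Gamma=\{\rightarrow,\leftrightarrow,\leftarrow\}$. Under $\rightarrow$ only the message from 1 to 2 arrives, under $\leftarrow$ only the opposite one, and under $\leftrightarrow$ both. We write $(p\to\bar p)$ for the graph that delivers only the message of $p$.

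A message holds the previous *view* and the current input of its sender. The new view of a process consists of its previous view, its current input, and the incoming message if there is one. A *distributed algorithm* maps views to outputs. Put $\Sigma=X_1\times X_2\times\Gamma$ and $\Omega=Y_1\times Y_2$.

An *adversary* is a set $A\subseteq\Gamma^\omega$, which we assume nonempty. A finite graph history is *live* if it belongs to the set $\mathrm{Pref}(A)$ of prefixes of $A$, and *dead* otherwise. We call $A$ *nowhere dense* if every finite history has a dead extension. By [BBF+26, Lemma 6.15], this is equivalent to nowhere density of its image in $[0,1]$. Consensus after a live history $h$ means consensus on fresh proposals under $h^{-1}A=\{\beta: h\beta\in A\}$.

### 2.2 The Uniform Synthesis Problem

Specifications are LTL formulas over the atoms $\mathrm{in}_p=x$, $\mathrm{out}_p=y$, and $\mathrm{graph}=g$, with the operators $\mathsf X,\mathsf G,\mathsf U,\mathsf W$. An algorithm *realizes* $\phi$ under $A$ if all its executions with graph history in $A$ satisfy $\phi$, whatever the inputs. A formula is a *safety* formula if every violation is witnessed by a finite prefix.

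An instance consists of the alphabets, a formula $\phi$, and a description of a nowhere-dense adversary. An LTL formula with hidden propositions describes the graph histories that satisfy it for some choice of truth values of these propositions in each round.

The algorithm *$f$ after $h$*, for $h\in\Sigma^*$, substitutes the views after $h$ for the initial views and then applies $f$. Conversely, a process can start an algorithm late by erasing the earlier rounds from its view.

### 2.3 View Complexes

The *view complex* of a round has the possible views as vertices, and one edge for each history, joining its two views. We use the following facts.

**Lemma 2.1** ([BBF+26, Section 4]). *Without inputs, the words of $\Gamma^r$ are the edges of a path. Its left end is the view of process 1 after $\rightarrow^r$, and its right end is the view of process 2 after $\leftarrow^r$. The next path arises by replacing each edge $h$, whose left endpoint belongs to $p$, with the edges $h(p\to\bar p)$, $h{\leftrightarrow}$, $h(\bar p\to p)$, in this order.*

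We call this $p$ the *orientation* of $h$, and we call consecutive edges *neighbors*. Neighbors give the same view to one process. This remains true if we prepend a common history and fix all inputs, since a view is then a function of the inputless view.

## 3 Proof Overview

We first relate consensus time to dead histories, and then present the simulation behind the lower bounds and state the upper bounds. Sections 4–6 contain the proofs. Section 7 proves Theorem 1.3.

### 3.1 Consensus Time

The first lemma is the usual connectivity argument for coordinated attack, see [GP20].

**Lemma 3.1.** *For $R\ge1$, we have $D(A)\le R$ if and only if every live $h$ has a dead extension $hk$ with $|k|=R$.*

**Lemma 3.2.** *A nowhere-dense adversary with a description of size $n$ satisfies the bound on $D(A)$ in Theorem 1.1.*

The bound for LTL is one exponential smaller than determinization would give.

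### 3.2 Hardness Result

A *monitor* $M$ is a deterministic machine with finitely many states, one of them rejecting, and finitely many stacks. Each stack initially holds only a bottom symbol $\bot$, which is never pushed or popped. In step $t\ge1$, the monitor reads a public bit $x_t$, a secret bit $y_t$, and an *action* $a_t$ from a finite set $Z\supseteq\{0,1\}$. Its transition depends on these and on its *surface*, which consists of the state and the top symbols. The transition changes the state and, on each stack, pushes one symbol, pops one symbol, or does nothing.

Let $C_t$ be the configuration before step $t$. Let $C_t[u]$ be the tuple of symbols at depth $u\ge0$, with $\bot$ below the bottom. A superscript $j$ selects stack $j$. The *height* of a stack includes the bottom symbol.

A *strategy* is a map $\sigma\colon\{0,1\}^+\to Z$. In its *plays*, the bits are arbitrary and $a_t=\sigma(x_1\cdots x_t)$. It is *safe* if no play reaches the rejecting state. For $w\in\{0,1\}^n$, let $\hat w=1w_1\cdots1w_n0$. A strategy *spells* $w$ if the actions in each of its plays begin with $\hat w$.

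The next lemma adapts Reif's lower bound for games of incomplete information [Rei84].

**Lemma 3.3.** *Let $s(n)\ge n$ be space constructible, and let $\mathcal L\in\mathrm{ASPACE}(2^{s(n)})$. There is a monitor such that $w\in\mathcal L$ if and only if some safe strategy spells $w$. In all plays of strategies that spell $w$, the heights are $O(s(|w|))$.*

The central result is that a safety formula can run a monitor with exponentially high stacks. Section 5.2 assigns to each algorithm $f$ a strategy $\sigma_f$, read from the outputs of process 1 along $\rightarrow^\omega$.

**Proposition 3.4.** *From a monitor $M$, one can compute an integer $L$ and a safety formula $\Psi_M$ with binary inputs and outputs such that the following hold.*

1. *For every safe strategy $\sigma$, some algorithm $f$ with $\sigma_f=\sigma$ realizes $\Psi_M$ under $\Gamma^\omega$.*
2. *Let $m,H\ge1$, and let $f$ realize $\Psi_M$ under an adversary $B$ with*
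$$\rightarrow^{Lt}\,\Gamma^{L(m+4)}\subseteq\mathrm{Pref}(B)\qquad\text{for }1\le t\le H.\tag{1}$$
*If all heights in $C_1,\dots,C_H$ are at most $2^m$ in a play of $\sigma_f$, then this play does not reject in its first $H$ steps.*

A step of the monitor will take $L$ rounds. For now we describe executions step by step, over larger alphabets.

In each step, process 1 receives the public bit and process 2 the secret bit. Each process $p$ also receives a *probe symbol* $\mathit{pr}_p\in\{\square,0,1,?\}$. Process 1 outputs an action $\mathit{act}$, and process 2 announces a surface. Each process also outputs a tuple $\mathit{ans}_p$ of stack symbols. The announced surface, the two bits, and the action determine the *transition of the step*. Let $\Delta_j\in\{-1,0,1\}$ be its effect on the height of stack $j$.

Process $p$ receives the *probe $(t,u)$ of length $m$* if its probe symbols in steps $t+2,\dots,t+m+3$ are $\square$, then the $m$ bits of $u$ with the least significant first, and then $?$. Its *answer* is $\mathit{ans}_p$ in the last of these steps. The intended answer is $C_t[u]$.

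> **(C0) Start.** The surface announced in step 1 is that of $C_1$.

The other conditions apply to every $t$ such that steps $1,\dots,t$ have graph $\rightarrow$.

> **(C1) Transition.** The transition of step $t$ does not reject. The surface announced in step $t+1$ shows its target state and all symbols that it pushes.

The last two apply only if steps $t+1$ and $t+2$ do not both have graph $\rightarrow$, so that process 1 has learned the secret bits.

> **(C2) Top Check.** The answer to a probe $(t,0)$ is the tuple of top symbols announced in step $t$.

> **(C3) Shift Check.** Let $\Delta_j$ refer to step $t$. If $p$ receives the probe $(t,u)$ and $\bar p$ receives the probe $(t+1,u+\Delta_j)$ of the same length, then their answers agree on stack $j$.

The conditions mention no particular length $m$. The adversary alone determines how much memory they enforce.

### 3.3 Upper Bounds

In each format, the executions that have a graph history in $A$ and violate $\phi$ are recognized by a Büchi automaton of exponential size [VW94]. Determinize it [Pit07], complement it, and take the product with a deterministic automaton for $A$, used only to track liveness. We obtain a deterministic parity automaton $\mathcal A$ with state set $Q$ and $d$ priorities, where
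$$\log|Q|,\ d\ \le\ 2^{\mathrm{poly}(n)}.\tag{2}$$
It accepts the executions that satisfy $\phi$ or have a graph history outside $A$, and its state determines the live continuations. By Lemma 3.1, $D=D(A)$ can be computed by graph search.

**Proposition 3.5.** *Given $\mathcal A$, realizability is decidable in time $2^{\mathrm{poly}(b,\log|\Omega|)}$, where $b=(2d|Q|)^{O(|\Sigma|^D)}$.*

**Proposition 3.6.** *Given $\mathcal A$, realizability without inputs is decidable in time $2^{\mathrm{poly}(D,d,\log|Q|,\log|\Omega|)}$.*

## 4 Consensus Time and Dead Histories

*Proof of Lemma 3.1.* Suppose that $hk$ is dead and $|k|=R$. After $R$ rounds, a process decides the proposal of process 1 if its inputless view lies to the left of the edge $k$, and that of process 2 otherwise. The decisions agree on every edge other than $k$. The only view that lacks the proposal of process 1 is the right end of the path, and symmetrically for process 2. Hence each process knows the value it must decide.

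Conversely, suppose that all of $h\Gamma^R$ is live, and give the processes different proposals. At each end of the path, the process has heard nothing, so validity forces it to decide its own proposal. Agreement on every edge would make these two decisions equal. ∎

*Proof of Lemma 3.2.* Suppose that a complete deterministic automaton with $N$ states recognizes $\mathrm{Pref}(A)$. Every reachable state has a path to a rejecting state, and a shortest one has fewer than $N$ letters. Thus $D(A)\le N$. This gives the first, second, and fourth bounds, using the subset construction for the latter two.

Dead histories stay dead. Treating the reachable states one after another therefore gives a single word $z$ that leads all of them to rejection. This word is a factor of no member of $A$.

Now let $A$ be given by an LTL formula of size $n$. The *type* of $\beta\in\Gamma^\omega$ is the set of subformulas that it satisfies. The type of $k\beta$ depends only on $k$ and the type $\tau$ of $\beta$, and we denote it by $k\cdot\tau$. In particular, the type of $\beta$ determines whether $\beta$ is a suffix of a member of $A$. Let $T$ be the set of types of such suffixes, so that $|T|\le2^n$.

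If $\tau\notin T$, then $k\cdot\tau\notin T$ for all $k$. Moreover, $z\cdot\tau\notin T$ for all $\tau$. Removing repeated types shows that every $\tau\in T$ is taken out of $T$ by a word of length at most $|T|$.

We finish with the greedy argument for automata with a sink [Rys97], see also [KM19]. Start with $k=\varepsilon$. While $k\cdot\tau\in T$ for some $\tau\in T$, prepend to $k$ a word of length at most $|T|$ that takes $k\cdot\tau$ out of $T$. This stops after at most $|T|$ iterations. Then $|k|\le4^n$, and $hk$ is dead for every $h$. ∎

## 5 Hardness under Nowhere-Dense Message Adversaries

### 5.1 Monitors and Alternating Space

*Proof of Lemma 3.3.* Take a one-tape alternating machine for $\mathcal L$ that uses $N=2^{s(n)}$ cells and halts on all branches. Write configurations as rows of $N$ cells, with the state in the scanned cell, and let halting configurations repeat forever. We may assume that one choice bit selects the successor. Each cell of the successor is then a function of this bit and of the three cells at and beside the same position, with a border symbol at the ends.

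The monitor first stores $w$. It then runs a Turing machine, with two stacks per tape, and ignores what it reads except at certain steps, called *samples*. It keeps two numbers of $s(n)$ bits, an index and a register. Between two samples, one full sweep advances the index modulo $N$ and performs any copying or comparison of the two numbers. Hence the sample times depend only on $w$, and all heights are $O(s(n))$.

The action at a sample is decoded, by a fixed surjection, into a cell and a bit. The samples thus produce consecutive rows of $N$ cells. The choice bit leading to a row is taken at the first sample of that row. It is the public bit if the previous row contained a universal state, and the bit of the action otherwise.

The monitor rejects if the first row is not the initial configuration, or if any cell contains the rejecting state of the machine. It also checks one further cell. At the first sample with secret bit 1, it copies the index to the register. It retains the cell of this sample and the two adjacent cells of the row in its state. When the index next equals the register, it rejects unless the new cell follows from these three cells and the choice bit.

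The rows do not depend on the secret bits, and the secret bits can select any cell. A strategy that spells $w$ is therefore safe if and only if, for all public bits, its rows form a computation that never rejects. The public bits make the universal choices and the strategy makes the existential ones. Such a strategy exists if and only if $w\in\mathcal L$. ∎

### 5.2 The Formula

Conditions (C0) and (C1) are expressed by Boolean combinations $\mathrm{Start}$ and $\mathrm{Trans}$ of atoms about the current and the next step. Let $\mathit{top}$ be the announced tuple of top symbols. For (C2), put
$$\mathrm{Top}:=\bigwedge_{p,\theta}\Big(\mathit{top}=\theta\Rightarrow\neg\,\mathsf X^2\big[\mathit{pr}_p=\square\wedge\mathsf X\big(\mathit{pr}_p=0\ \mathsf U\ (\mathit{pr}_p={?}\wedge\mathit{ans}_p\ne\theta)\big)\big]\Big).$$

For (C3), fix $p$ and $j$. The two probes are one step apart, so we write $\langle c,c'\rangle$ for $\mathit{pr}_p=c\wedge\mathsf X(\mathit{pr}_{\bar p}=c')$. Define
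$$\begin{aligned}
\mathrm{Bad}_0&:=(\langle0,0\rangle\vee\langle1,1\rangle)\ \mathsf U\ \Big(\langle?,?\rangle\wedge\bigvee_{\theta\ne\theta'}\big(\mathit{ans}_p^j=\theta\wedge\mathsf X(\mathit{ans}_{\bar p}^j=\theta')\big)\Big),\\
\mathrm{Bad}_{1}&:=\langle1,0\rangle\ \mathsf U\ (\langle0,1\rangle\wedge\mathsf X\,\mathrm{Bad}_0),\\
\mathrm{Bad}_{-1}&:=\langle0,1\rangle\ \mathsf U\ (\langle1,0\rangle\wedge\mathsf X\,\mathrm{Bad}_0).
\end{aligned}$$
At the first address bit, $\mathrm{Bad}_\Delta$ says that the second address is the first plus $\Delta$ and that the answers differ on stack $j$. Put
$$\begin{aligned}
\mathrm{Shift}&:=\bigwedge_{p,j,\Delta}\big(\Delta_j=\Delta\Rightarrow\neg\,\mathsf X^2(\langle\square,\square\rangle\wedge\mathsf X\,\mathrm{Bad}_\Delta)\big),\\
\mathrm{Heard}&:=\mathsf X(\mathrm{graph}\ne{\rightarrow})\vee\mathsf X^2(\mathrm{graph}\ne{\rightarrow}),\\
\psi_M&:=\mathrm{Start}\wedge\Big(\big[\mathrm{Trans}\wedge(\mathrm{Heard}\Rightarrow\mathrm{Top}\wedge\mathrm{Shift})\big]\ \mathsf W\ (\mathrm{graph}\ne{\rightarrow})\Big).
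\end{aligned}$$
The formula $\psi_M$ expresses (C0)–(C3). It is a safety formula because $\mathsf U$ occurs only negatively.

We now pass to binary alphabets. Choose $\ell$ and surjections from $\{0,1\}^\ell$ onto the four step alphabets. A step is a block of $L=3\ell+3$ rounds, decoded as follows.

- The input of a process is decoded from its first $\ell$ input bits.
- Its output is decoded from the positions $b_1,\dots,b_\ell$ of the pattern $110\,0^\ell\,b_10\cdots b_\ell0$. Blocks of this form are *codewords*.
- The graph is the first graph of the block that differs from $\rightarrow$, or $\rightarrow$ if there is none.

In a sequence of codewords, $\mathit{tick}:=(\mathrm{out}_1=1)\wedge\mathsf X(\mathrm{out}_1=1)$ holds exactly at the block starts. For a step formula $\psi$, let $\mathrm{Bin}(\psi)$ be the conjunction of two formulas. The first requires a tick in round 1, and it requires every tick to begin a codeword of both processes and to be followed by a tick $L$ rounds later. The second is obtained from $\psi$ by replacing atoms with their decodings, $\mathsf X$ with $\mathsf X^L$, and $\alpha\,\mathsf U\,\beta$ with $(\mathit{tick}\Rightarrow\alpha)\,\mathsf U\,(\mathit{tick}\wedge\beta)$, and likewise for $\mathsf W$.

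An execution satisfies $\mathrm{Bin}(\psi)$ if and only if all output blocks are codewords and its decoding satisfies $\psi$. In particular, $\mathrm{Bin}$ preserves safety. We set $\Psi_M:=\mathrm{Bin}(\psi_M)$.

Fix one block of input bits for each step input, and use these blocks whenever we prescribe inputs below. Define $\sigma_f(x_1\cdots x_t)$ as the action of process 1 in step $t$ when all graphs are $\rightarrow$, its public bits are $x_1,\dots,x_t$, and its probe symbols are $\square$.

### 5.3 Correctness of the Simulation

*Proof of Proposition 3.4(1).* The public and secret bits of an execution determine a play of $\sigma$, with configurations $C_t$. The processes always output codewords, with the following contents.

- The action in step $t$ is $\sigma(x_1\cdots x_t)$.
- The surface announced in step $t$ is that of $C_t$.
- The answer to a probe $(t,u)$ is $C_t[u]$.

The step input arrives before the bits $b_i$ are due, and a probe is determined by the symbols since the last $\square$. A process uses a default value when no probe ends in the step, or when its view at the start of the step lacks the bits needed to compute $C_t$.

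Clearly (C0) holds. Suppose that steps $1,\dots,t$ have graph $\rightarrow$. Process 2 then announces the true surfaces in steps $t$ and $t+1$, and (C1) follows from the safety of $\sigma$. If $\mathrm{Heard}$ holds as well, both processes know $C_t$ and $C_{t+1}$ by the end of step $t+2$. All answers compared in (C2) and (C3) come later and are therefore true. This gives (C2). It also gives (C3), because $C_{t+1}[u+\Delta_j]^j=C_t[u]^j$ whenever both depths are nonnegative. ∎

For part 2, fix $f,B,m,H$ and a play of $\sigma_f$. All histories below use the public and secret bits of this play, and $\square$ wherever no probe is specified. The *main execution* has graph history $\rightarrow^\omega$ and no probes. Conditions (C0)–(C3) hold on every live finite history, since it extends to a history of $B$.

For $t\le H$ and $0\le u<2^m$, let $\alpha_p(t,u)$ be the answer of $p$ in the following *reference history*. Only $p$ is probed, it receives the probe $(t,u)$ of length $m$, and the graphs are
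$$\rightarrow^{Lt}\ \leftrightarrow^{L}\ (p\to\bar p)^{L(m+2)}.$$
This history is live by (1), and it agrees with the main execution through step $t$. Writing $\mathit{top}_t$ for the top symbols announced there, (C2) gives
$$\alpha_p(t,0)=\mathit{top}_t.\tag{3}$$

**Lemma 5.1.** *Let $t<H$, and let $\Delta_j$ refer to step $t$ of the main execution. If $u$ and $u+\Delta_j$ both lie in $[0,2^m)$, then $\alpha_p(t,u)^j=\alpha_{\bar p}(t+1,u+\Delta_j)^j$.*

*Proof.* Fix the inputs for $t+m+4$ steps so that $p$ receives the probe $(t,u)$ and $\bar p$ receives the probe $(t+1,u+\Delta_j)$. Consider the graph histories $\rightarrow^{Lt}k$, where $k\in\Gamma^{L(m+4)}$ does not begin with $\rightarrow^{2L}$. They are live by (1). They agree with the main execution through step $t$ and satisfy $\mathrm{Heard}$ at that step. By (C3), the two answers in each of them have a common $j$-th entry $\theta(k)$.

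The excluded words form an initial segment of the path $\Gamma^{L(m+4)}$, so the remaining words form a path. Two neighbors give the same final view to some process, and this view determines its answer. Hence $\theta(k)$ is constant.

Take $k={\leftrightarrow^L}(p\to\bar p)^{L(m+3)}$. Process $p$ last hears from $\bar p$ in step $t+1$, when all probe symbols are still $\square$. Its view when it answers is thus the one in its reference history, and $\theta(k)=\alpha_p(t,u)^j$.

Take instead $k={\rightarrow^L}{\leftrightarrow^L}(\bar p\to p)^{L(m+2)}$. Process $\bar p$ last hears from $p$ in step $t+2$, whereas the first address bit of $p$ arrives in step $t+3$. Thus $\theta(k)=\alpha_{\bar p}(t+1,u+\Delta_j)^j$. ∎

*Proof of Proposition 3.4(2).* We show by induction on $t\le H$ that:

- (i) the main execution announces the surface of $C_t$ in step $t$;
- (ii) $\alpha_p(t,u)^j=C_t[u]^j$ for both $p$, all $j$, and all $u$ less than the height of stack $j$ in $C_t$.

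All these addresses are less than $2^m$ by assumption. For $t=1$, the claims follow from (C0) and (3).

Assume them for $t<H$. By (i), the transition of step $t$ in the main execution is that of the play. By (C1), the state announced in step $t+1$ is correct. Let $v$ be less than the height of stack $j$ in $C_{t+1}$.

If $\Delta_j=1$ and $v=0$, then (C1) and (3) give (ii) for this entry. Otherwise, $u=v-\Delta_j$ is nonnegative and less than the height of stack $j$ in $C_t$. Lemma 5.1 then gives, for both $p$,
$$\alpha_{\bar p}(t+1,v)^j=\alpha_p(t,u)^j=C_t[u]^j=C_{t+1}[v]^j.$$
This proves (ii) for $t+1$. Taking $v=0$ and using (3) proves (i).

The first $H$ transitions of the main execution are therefore those of the play. By (C1), none of them rejects. ∎

### 5.4 Encoding the Instance in the Adversary

To keep the specification fixed, the adversary must dictate the word $w$. We use the fact that process 1 cannot tell whether its first message arrived. Put
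$$\begin{aligned}
\mathrm{Word}&:=\big[(\mathsf X(\mathrm{graph}={\leftarrow})\Rightarrow\mathit{act}=1)\wedge(\mathsf X(\mathrm{graph}={\leftrightarrow})\Rightarrow\mathit{act}=0)\big]\ \mathsf W\ (\mathrm{graph}\ne{\rightarrow}),\\
\phi_M&:=(\mathrm{graph}={\leftrightarrow}\ \Rightarrow\ \mathsf X\,\Psi_M)\wedge(\mathrm{graph}={\leftarrow}\ \Rightarrow\ \mathsf X\,\mathrm{Bin}(\mathrm{Word})).
\end{aligned}$$
Let $g_t$ be $\leftarrow$ if the $t$-th bit of $\hat w$ is 1, and $\leftrightarrow$ otherwise. For an adversary $B$, define
$$A(w,B):={\leftrightarrow}\cdot B\ \cup\ \{\,{\leftarrow}\cdot{\rightarrow^{Lt}}\cdot g_t^\omega : 1\le t\le|\hat w|\,\}.$$
If $B$ is nowhere dense, so is $A(w,B)$. In each format, a description of $A(w,B)$ is computable in polynomial time from $w$ and a description of $B$.

**Lemma 5.2.** *Let $M$ be the monitor of Lemma 3.3, and let $2^m$ bound its heights under strategies that spell $w$. Suppose that $B$ satisfies (1) for all $t$. Then $\phi_M$ is realizable under $A(w,B)$ if and only if $w\in\mathcal L$.*

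*Proof.* Let $w\in\mathcal L$, and take a safe strategy that spells $w$. The processes ignore round 1 and then run the algorithm from the proof of Proposition 3.4(1). It satisfies $\Psi_M$, outputs only codewords, and has actions beginning with $\hat w$. Hence both conjuncts hold.

Conversely, let $f$ realize $\phi_M$. Let $f'$ be $f$ after a first round with inputs 0 and graph $\leftrightarrow$. Then $f'$ realizes $\Psi_M$ under $B$. For equal inputs, process 1 has the same view after ${\leftrightarrow}{\rightarrow^{Lt}}$ as after ${\leftarrow}{\rightarrow^{Lt}}$. The second conjunct therefore forces $\sigma_{f'}$ to spell $w$. Its plays have heights at most $2^m$, so it is safe by Proposition 3.4(2). Thus $w\in\mathcal L$. ∎

*Proof of the lower bounds in Theorem 1.1.* Let $k\in\{3,4,5\}$ be the tower height claimed for the format. Alternating space $S$ equals deterministic time $2^{O(S)}$ [CKS81]. By padding, some $k$EXPTIME-complete language $\mathcal L$ lies in $\mathrm{ASPACE}(\exp_{k-1}(n))$.

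Apply Lemma 3.3 with $s=\exp_{k-2}$. This fixes $M$, $L$, and the safety formula $\phi_M$. For $|w|=n$, we can take $m=\exp_{k-3}(n)+O(1)$. Put $R=L(m+4)$. By Lemma 5.2, it suffices to describe, in time $\mathrm{poly}(n)$, a nowhere-dense adversary $B$ that contains ${\rightarrow^*}\,\Gamma^R\,{\rightarrow^\omega}$.

In each case, we define $B$ by forbidding a nonempty set of factors, which makes it nowhere dense. Every forbidden factor will be longer than $R$ and will neither begin nor end with $\rightarrow$, which gives the containment.

*Deterministic parity automata.* Here $R=O(n)$. Forbid $\leftarrow^{R+1}$, using $R+2$ states.

*LTL formulas.* Here $R=O(2^n)$. Choose $N=n+O(1)$ with $2^N>R$. Let $\underline i$ be the $N$-bit representation of $i$ over $\{\rightarrow,\leftarrow\}$. Forbid the word
$${\leftrightarrow}\ \underline 0\ {\leftrightarrow}\ \underline 1\ {\leftrightarrow}\cdots{\leftrightarrow}\ \underline{2^N-1}\ {\leftrightarrow}.$$
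This word begins at a position exactly if ${\leftrightarrow}\,\underline0$ begins there and, until ${\leftrightarrow}\,\underline{2^N-1}\,{\leftrightarrow}$ begins, every $\leftrightarrow$ begins a word ${\leftrightarrow}\,\underline i\,{\leftrightarrow}\,\underline{i+1}$. This is an LTL property of size $\mathrm{poly}(N)$.

*Büchi automata.* Again $R=O(2^n)$. Choose $N=n+O(1)$ with $N\ge7$ and $2^N>R$. Then $\Lambda=\mathrm{lcm}(1,\dots,N)\ge2^N$ [Nai82]. Forbid ${\leftrightarrow}{\leftarrow^e}{\leftrightarrow}$ for all positive multiples $e$ of $\Lambda$. At each $\leftrightarrow$, the automaton guesses $i\le N$ and counts the following letters $\leftarrow$ modulo $i$. It blocks if a nonempty run of such letters, of length divisible by $i$, is followed by $\leftrightarrow$. It has $O(N^2)$ states, all accepting.

*Hidden propositions.* Here $R=O(\exp_2(n))$. Use the last automaton with $N=2^n+O(1)$. Its states fit into $O(n)$ hidden propositions, and its transition relation is a Boolean formula of size $\mathrm{poly}(n)$. ∎

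## 6 Upper Bounds via Finite Games

Both upper bounds use a game of perfect information in which Eve chooses outputs and Adam chooses a part of the view complex.

**Lemma 6.1.** *Consider a game on a graph of size $N$ in which the infinite plays lost by Eve are recognized by a nondeterministic Büchi automaton with $s$ states. The winner can be computed in time $2^{\mathrm{poly}(s,\log N)}$.*

*Proof.* Determinization gives a parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities [Pit07]. The product is a parity game, solvable in time $(N2^{O(s\log s)})^{O(s)}$ [Zie98]. ∎

### 6.1 Games on Components

We recall the compressed component trees of Bollig et al. Let $\mathcal B$ run $\mathcal A$ on blocks of $D$ rounds and record the least priority of each block. It has $q\le(d+1)|Q|$ states. Put $a=|\Sigma|^D$ and $b=a^2(1+q)^a$.

A *position* is a connected subgraph $K$ of the view complex at a round divisible by $D$, with edges labeled by states of $\mathcal B$. The initial position is the edge of round 0, labeled with the initial state. A *move* at $K$ has two parts:

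- an idempotent map $r\colon K\to K$ that preserves edges, labels, and the process owning each vertex, and whose image has at most $b/a$ edges;
- an output for every view that arises from $r(K)$ in the next $D$ rounds.

The move labels each extension $eu$, for $e$ in $r(K)$ and $u\in\Sigma^D$, with the successor state in $\mathcal B$. The connected components of the live extensions are the *successors*, and each has at most $b$ edges. A *compressed component tree* starts at the initial position, chooses a move at every node, and has the successors as children. It is *accepting* if, along every branch, the labels of every edge sequence with $e_{i+1}=r_i(e_i)u_i$ satisfy the parity condition.

**Theorem 6.2** ([BBF+26, Lemmas 3.9 and 7.1, Theorem 7.5]). *The formula $\phi$ is realizable under $A$ if and only if an accepting compressed component tree exists. An isomorphism between positions carries moves to moves and extends to their successors.*

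*Proof of Proposition 3.5.* Let Eve choose moves and Adam choose successors, with Eve losing if she has no move. Compressed component trees are her strategies.

We may play on one representative of each isomorphism class, with its edges numbered from 1 to at most $b$. There are $2^{\mathrm{poly}(b)}$ representatives. Each has at most $(2b)^{2b}|\Omega|^{2bD}$ moves, and $D,d\le b$.

A Büchi automaton with $O(bd)$ states recognizes the plays lost by Eve. It guesses the numbers of the edges $e_i$, and it guesses an odd priority that is the least one to recur among their labels. Lemma 6.1 gives the bound. ∎

*Proof of the upper bounds in Theorem 1.1.* By (2), $b\le\exp_2(D\cdot\mathrm{poly}(n))$. Proposition 3.5 gives the time bound, and Lemma 3.2 gives the four classes. ∎

### 6.2 Games on Regions

*Proof of Proposition 3.6.* Without inputs, an algorithm is a labeling of the nonempty live words by output pairs, such that live neighbors agree on the output at their common view. A *branch* is an infinite word whose prefixes are all live. The algorithm realizes $\phi$ if and only if $\mathcal A$ accepts along every branch.

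**Regions.** Write $g<g'$ if $g$ lies strictly to the left of $g'$ once the longer word is cut to the length of the shorter. This is a strict partial order, and two words are comparable unless one is a prefix of the other.

A *wall* is a dead word whose proper prefixes are live. We add two formal walls $-\infty$ and $+\infty$. They lie to the left and to the right of all nonempty words and have only the prefix $\varepsilon$. For walls $z<z'$, the *region* $[z,z']$ is the set of nonempty live words $g$ with $z<g<z'$. It is closed under live extension. Moreover:

> (∗) The parent and the live neighbors of a word $g\in[z,z']$ belong to $[z,z']$ or are prefixes of $z$ or $z'$.

Indeed, such a word $g'$ is live and thus extends no wall. If (∗) failed, we would have $g'<z<g$, or the symmetric situation at $z'$. For the parent, $g'<z$ would imply $g<z$. For a neighbor, a prefix or extension of $z$ of length $|g|$ would lie strictly between $g'$ and $g$. Both are impossible.

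The *level* $r$ of a nonempty region is the least length of its words. Let $h$ be its leftmost word of length $r$. Let $k$ be the lexicographically first among the shortest words for which $z''=hk$ is dead. Then $z''$ is a wall, and $|k|\le D$ by Lemma 3.1. The region is the disjoint union of $[z,z'']$, $[z'',z']$, and the at most $D$ live prefixes of $z''$ that extend $h$.

**The game.** Play starts at $[-\infty,+\infty]$. At $[z,z']$, Eve labels these prefixes of $z''$. She must respect the labels of their live neighbors among the prefixes of $z$ and $z'$. Adam then chooses a nonempty one of the two subregions, and he loses if there is none. By (∗), the parent of $h$ is a prefix of a wall. Inductively, all nonempty live prefixes of the current walls are therefore labeled.

Each turn removes a shortest word. Hence the levels tend to infinity along infinite plays, and each nonempty live word is labeled at exactly one region of the game tree. Thus a strategy of Eve defines a labeling.

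This labeling is an algorithm. To see this, let $g$ be labeled at some region, and let $g'$ be a live neighbor. By (∗), either $g'$ is a prefix of a wall, and the rules enforce agreement, or $g'$ lies in the region. In the latter case, $g'$ is labeled at a subregion that does not contain $g$, and there $g$ is a prefix of a wall by (∗). Conversely, every algorithm is a legal strategy.

A *trace* of an infinite play with levels $r_0,r_1,\dots$ is a sequence $g_0,g_1,\dots$, each a prefix of the next, such that $g_i$ is a live prefix of a wall of the $i$-th region and $|g_i|\ge r_i-1$. The limit of a trace is a branch.

Every branch arises in this way. It extends no wall, so at each turn almost all its prefixes fall into one subregion. In the resulting play, let $g_i$ be its longest prefix outside the $i$-th region. By (∗), this is a trace.

Let Eve win an infinite play if $\mathcal A$ accepts along the limit of each of its traces. Then she has a winning strategy if and only if $\phi$ is realizable.

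**Finite descriptions.** At level $r$, both walls have length at most $r+D$, since they were created at levels at most $r$. By (∗), every word of the region extends the length-$(r-1)$ prefix of a wall. For each wall that has a live prefix of this length, record:

- the state of $\mathcal A$ and the orientation at that prefix;
- the remaining letters of the wall, of which there are at most $D+1$, and the labels along them.

If there are two such prefixes, also record whether they are equal, neighbors, or neither.

The recorded states determine which extensions of these prefixes are live. By Lemma 2.1, the record also determines their order and their neighbors. It therefore determines the next wall, the legal moves, and the next records. These are easy to compute, since a shortest word of a region is a child of a prefix of a wall.

There are $|Q|^2(3|\Omega|)^{O(D)}$ records, each with at most $|\Omega|^D$ moves. Relative to the record, $g_i$ has at most $2(D+1)$ possible values. The record and the move show the run of $\mathcal A$ from $g_i$ to $g_{i+1}$. A Büchi automaton with $O(Dd)$ states can thus guess a trace whose limit is rejected. Lemma 6.1 concludes the proof. ∎

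*Proof of Theorem 1.2.* Membership follows from Proposition 3.6, Lemma 3.2, and (2). For hardness, take $A=\{\rightarrow,\leftarrow\}^\omega$. Process 1 then knows the graph history, which serves as a stream of input bits. Centralized LTL synthesis is 2EXPTIME-hard [Ros92], and the block encoding of Section 5.2 reduces it in polynomial time to one input bit and one output bit per round. ∎

## 7 Undecidability beyond ω-Regular Message Adversaries

### 7.1 Unbounded Consensus Time

*Proof of Theorem 1.3(1).* Given a Turing machine, build a monitor $M$ that ignores what it reads, simulates the machine on empty input, and rejects when the machine halts. Consider the safety formula
$$\neg\Big((\mathrm{in}_1=0\wedge\mathrm{in}_2=0)\ \mathsf U\ (\mathrm{in}_1=1\wedge\mathrm{in}_2=1\wedge\mathsf X\,\neg\Psi_M)\Big).$$

If the machine does not halt, every strategy is safe. Let each process start the algorithm of Proposition 3.4(1) after its own first input 1. The formula constrains only executions in which both start together, and it holds in these.

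Suppose instead that $M$ rejects in step $H$, and that $f$ realizes the formula under $A$. Put $m=H$ and $R=L(H+m+4)$. Since $D(A)=\infty$, Lemma 3.1 gives a history all of whose extensions by $R+1$ letters are live. Appending one letter gives a nonempty $h$ with $h\Gamma^R\subseteq\mathrm{Pref}(A)$. Give both processes the inputs $0\cdots01$ along $h$. Then $f$ after this history realizes $\Psi_M$ under $h^{-1}A$, which satisfies (1). The heights in $C_1,\dots,C_H$ are at most $H\le2^m$, contradicting Proposition 3.4(2).

Finally, let $A$ consist of the histories in which, for every $r$, at most $\eta r$ of the first $r$ graphs differ from $\leftrightarrow$. The word $h{\rightarrow^R}$ is dead once $R>\eta(|h|+R)$, so $A$ is nowhere dense. All of ${\leftrightarrow^{\lceil R/\eta\rceil}}\Gamma^R$ is live for every $R$, so $D(A)=\infty$. ∎

### 7.2 A One-Counter Adversary with Consensus in One Round

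Hidden counters are a known source of undecidability in games with imperfect information [DDG+10]. Here two indistinguishable histories suffice. One counts down while the other changes the counter at a different rate, which multiplies it by a constant as in Minsky's one-register simulation [Min67].

*Proof of Theorem 1.3(2).* The adversary has a counter $c$, initially 1, and works in phases. A phase starts with three letters from $\{\rightarrow,\leftarrow\}$, which select a factor $\rho\in\{1,2,3,\frac12,\frac13\}$ by a fixed surjection. It continues in one of two ways.

- *Measuring:* the rest of the history is ${\leftrightarrow}\,{\rightarrow^c}\,{\leftarrow^\omega}$.
- *Computing:* the phase ends with ${\leftarrow}\,{\rightarrow^k}\,{\leftarrow}$, and the counter becomes $c+\lceil(\rho-1)k\rceil$. Any $k\ge0$ that keeps this value positive is allowed.

Let $A$ be the closure of the set of these histories. A deterministic one-counter automaton that keeps $k\bmod6$ in its state recognizes $\mathrm{Pref}(A)$. No live history has both $\rightarrow$ and $\leftrightarrow$ as live extensions. Hence $D(A)=1$, and process 2 always knows the graph history.

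Encode the counters $(i,j)$ of a two-counter machine as $c=2^i3^j$. Its instruction in state $q$ multiplies $c$ by a factor $\rho(q,c)$ and leads to a state $\mathrm{next}(q,c)$. Both depend only on $q$ and $c\bmod6$. Assume that the initial state is not halting.

Process 1 outputs one bit per round. A deterministic finite automaton reads the graphs and these bits, and it maintains a machine state $q$, starting with the initial one.

- In a measuring phase, it rejects if the bit in the last of the $c$ rounds $\rightarrow$ is 0. Otherwise it stops checking.
- At the end of a computing phase, it tests whether $k\ge1$, the bit in the last of the $k$ rounds $\rightarrow$ is 1, and $\rho=\rho(q,k)$. If so, it moves to $\mathrm{next}(q,k)$ and rejects if this state is halting. Otherwise it stops checking.

The specification says that process 2 outputs the run of this automaton and that the run never rejects. Process 2 can always produce the run, since the graph history determines the bits of process 1.

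Suppose that the machine does not halt. Process 1 reads every round in which it receives a message as $\leftarrow$. This gives it the correct value $c$ at the start of every phase. It outputs 1 exactly in the $c$-th consecutive round $\rightarrow$ after the fourth letter of the phase. A measuring phase is then never rejected. A computing phase passes the test only if $k=c$ and $\rho=\rho(q,c)$, and then the new counter is $\rho c$. As long as the automaton keeps checking, it follows the true run of the machine, so it never rejects.

Conversely, take a realizing algorithm. Suppose that a phase starts with the automaton still checking and with $(q,c)$ encoding the current configuration. Select the factor $\rho(q,c)$. Process 1 must output 1 at the end of ${\leftrightarrow}{\rightarrow^c}$. It has the same view at the end of ${\leftarrow}{\rightarrow^c}$, so the computing phase with $k=c$ passes the test and reaches the next configuration. By induction, the automaton follows the whole run of the machine. Since it never rejects, the machine does not halt.

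Halting of two-counter machines is undecidable [Min67], which proves the claim. ∎

For a single controller that sees everything, synthesis under this adversary is a pushdown game and is decidable [Wal01]. The undecidability comes from the uncertainty of process 1 about one message.

## 8 Conclusion

For two processes and ω-regular lossy links, consensus governs the cost of synthesis as well as its decidability. A consensus time of $D$ rounds can let a fixed specification enforce $2^{\Omega(D)}$ cells of private memory, and the worst-case cost is triply exponential in $D$. Without inputs, the dependence on $D$ is at most singly exponential. Beyond ω-regular adversaries, a uniform consensus bound is necessary for decidability but is not sufficient.

Two questions remain. For adversaries with hidden propositions and no inputs, Proposition 3.6 gives 3EXPTIME, and we have no matching lower bound. Also, our one-counter adversary updates its counter differently on two histories that end with the same graphs. It is open whether finite consensus time implies decidability for visibly pushdown adversaries, where the graph determines the type of stack operation.

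## AI Statement

This paper was written by an AI model. Its proofs have not been machine-checked.
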